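# The Inclusion Problem for Proof Languages of Predicate Intuitionistic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sentence $\varphi$ of intuitionistic first-order logic specifies a language $L(\varphi)$ of programs, namely its long normal proofs with formulas and individuals erased. We study complement, inclusion and equivalence of these languages, in the logic with all connectives but without function symbols or equality. We show that the complement of every proof language is recognised by an automaton that uses no individuals and only counts variable occurrences modulo two. It follows that, along the Mints hierarchy, decidability of $L(\varphi)\subseteq L(\psi)$ depends on the level of $\varphi$ alone. With $\psi$ arbitrary, the problem is 3-EXPTIME-complete for $\varphi\in\Sigma_1$, complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ for $\varphi\in\Pi_1$, and undecidable from $\Delta_2$ on. Equivalence of the languages of two $\Sigma_1$ sentences is also 3-EXPTIME-complete.

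## 1 Introduction

Much of the usefulness of finite automata comes from the possibility of comparing them. An emptiness test tells us whether a specification can be met. Complementation and an inclusion test tell us whether one specification is stronger than another, or whether rewriting it has changed its meaning. When specifications are formulas and the objects specified are their proofs, emptiness is the familiar provability problem. The other questions are much less understood.

For implicational propositional logic, Takahashi, Akama and Hirokawa [20] described sets of normal proofs by grammars. Broda and Damas [1] used formula trees for this purpose, and Schubert, Dekkers and Barendregt [17] used automata. The main obstacle is variable binding. It is also an obstacle to complementation: Stirling's dependency tree automata [19] have decidable emptiness, but Ong and Tzevelekos [11] showed that their alternating version does not.

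In first-order logic, Hetzl [8] applied tree languages to a restricted class of proofs, and Dowek and Jiang [5] enumerated the proofs of positive formulas. Provability is classified by the Mints hierarchy. It is decidable for $\Pi_1$ by a theorem of Mints [10]. Schubert, Urzyczyn and Zdanowski [18] proved it EXPSPACE-complete for $\Sigma_1$ and undecidable for $\Delta_2$.

Zielenkiewicz and Schubert [23] introduced *Arcadian automata*, whose runs correspond to normal proofs in the full logic. They proposed them as a basis for a theory of languages of proofs and programs. They also observed that decision procedures have to control the growth of the set of eigenvariables.

In this paper we solve the inclusion problem for such languages at each level of the Mints hierarchy. We know of no earlier decision procedure for this problem in a first-order setting. As in [23], there are no function symbols and no equality. The results are as follows.

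- The complement of $L(\psi)$ is recognised by a *balance automaton*, for every sentence $\psi$. Such an automaton has no eigenvariables, however many the proofs of $\psi$ require.
- For $\varphi\in\Sigma_1$ and arbitrary $\psi$, the inclusion $L(\varphi)\subseteq L(\psi)$ is 3-EXPTIME-complete. Thus one can decide whether *every* long normal program of a given simple type proves $\psi$, although one cannot decide whether *some* program does.
- For $\varphi\in\Pi_1$ and arbitrary $\psi$, inclusion is decidable and $\mathbf F_{\omega^\omega}$-complete. In particular it has no primitive recursive, or even multiply recursive, algorithm.

The proofs rest on a connection with relevance logic. A program can fail to prove $\psi$ because a chain of forced equalities joins an eigenvariable to an individual it should differ from. Such a chain can be certified by parities, and it can express that every hypothesis is used. We then adapt ideas of Kripke [9] and Rackoff [12] for the upper bounds. For the lower bounds we use a theorem of Schmitz [15] and the method of weak computation [21, 2, 16].

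*Organisation of the paper.* Section 2 defines the logic and its languages of programs. Section 3 introduces the automata and proves the upper bounds. Section 4 gives the lower bounds and the main theorem. Section 5 concludes.

## 2 Preliminaries

### 2.1 Intuitionistic First-Order Logic

Formulas are built from atoms $P(X_1,\dots,X_n)$ and $\bot$ by $\land,\lor,\to,\forall,\exists$. We identify a formula with its syntax tree. A node is *positive* if it lies in the premises of an even number of implications, and *negative* otherwise. Positive $\forall$ and negative $\exists$ are *strong* quantifiers, and the other quantifiers are *weak*.

A sentence is in $\Pi_1$ if all its quantifiers are strong. It is in $\Sigma_1$ if it has the form $\forall\vec X.A$ where all quantifiers of $A$ are weak. The variables $\vec X$ here play the role of constants. The class $\Delta_2$ allows both kinds of quantifiers, provided neither kind occurs in the scope of the other. It is contained in all higher levels of the hierarchy.

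### 2.2 Programs in long normal form

A fully annotated proof determines its formula, so languages can only be compared after erasure. We erase formulas and individuals. As usual in Curry-style systems, the rules for $\forall$ leave no trace. We write programs in the spine notation of Herbelin [7]:

$$M ::= \lambda x.M \mid x\cdot M \mid f(M_1,\dots,M_m).$$

Here $f$ is one of the constructors in the table below, so $m\le 2$. The term usually written $xN_1N_2$ becomes $x\cdot\mathsf{app}(N_1,\mathsf{app}(N_2,\mathsf{nil}))$. The judgement $\Gamma;A\vdash S:C$ says that the eliminations $S$ lead from the *focus* $A$ to the goal $C$.

| Conclusion | Premises and conditions |
|---|---|
| $\Gamma\vdash\lambda x.N:A\to B$ | $\Gamma,x:A\vdash N:B$ |
| $\Gamma\vdash\mathsf{pair}(N_1,N_2):A_1\land A_2$ | $\Gamma\vdash N_i:A_i$ for $i=1,2$ |
| $\Gamma\vdash\mathsf{in}_i(N):A_1\lor A_2$ | $\Gamma\vdash N:A_i$ |
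| $\Gamma\vdash\mathsf{pack}(N):\exists X.A$ | $\Gamma\vdash N:A[X:=Y]$ |
| $\Gamma\vdash N:\forall X.A$ | $\Gamma\vdash N:A[X:=Y]$, with $Y$ fresh |
| $\Gamma\vdash x\cdot S:C$ | $\Gamma;A\vdash S:C$, where $x:A\in\Gamma$ and $C$ is an atom, $\bot$, a disjunction or an existential formula |
| $\Gamma;C\vdash\mathsf{nil}:C$ | $C$ is an atom |
| $\Gamma;\bot\vdash\mathsf{abort}:C$ | none |
| $\Gamma;A\to B\vdash\mathsf{app}(N,S):C$ | $\Gamma\vdash N:A$ and $\Gamma;B\vdash S:C$ |
| $\Gamma;A_1\land A_2\vdash\pi_i(S):C$ | $\Gamma;A_i\vdash S:C$ |
| $\Gamma;A_1\lor A_2\vdash\mathsf{case}(N_1,N_2):C$ | $\Gamma\vdash N_i:A_i\to C$ for $i=1,2$ |
| $\Gamma;\exists X.A\vdash\mathsf{let}(N):C$ | $\Gamma\vdash N:A[X:=Y]\to C$, with $Y$ fresh |
| $\Gamma;\forall X.A\vdash S:C$ | $\Gamma;A[X:=Y]\vdash S:C$ |

The *proof language* of a sentence is $L(\varphi)=\{M\mid{}\vdash M:\varphi\}$. The rules describe long normal proofs, so $L(\varphi)\neq\emptyset$ exactly when $\varphi$ is provable [22]. Derivability is preserved by substitution for free individual variables, by weakening, and by identifying proof variables of the same type.

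*Controls and slots.* Following [23], we separate the finite control of a derivation from its individuals. Fix $\varphi$. An *instance* is a node $\rho$ of $\varphi$ together with a list of individuals, one for each quantifier above $\rho$. In a derivation of $\vdash M:\varphi$, every hypothesis is an instance of a negative node, called its *sort*.

The rest of a judgement has one of the forms $C$, $A\to C$ or $A;C$, where $A$ and $C$ are instances. The second form is used for the premises of $\mathsf{case}$ and $\mathsf{let}$. The form and the nodes make up the *control* of the judgement. The positions in the lists of individuals are the *slots* of the judgement or hypothesis.

Inspection of the table gives two facts.

- **(D)** The control of the conclusion and the top symbol of the term determine the rule, if there is one. Together with the sort of $x$ in the case $x\cdot S$, they determine the controls of the premises and the sort of any new hypothesis.
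- **(E)** Each rule imposes a fixed set of equalities between slots of its conclusion, its premises, and the proof variable it binds or uses, if any. The only other condition is freshness in the two eigenvariable rules.

By renaming, we may take freshness to mean that the slot receiving $Y$ holds a value different from those in all slots of the conclusion and of the hypotheses in scope.

### 2.3 Fast-growing complexity

The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(p(n))$, where $F_{\omega^\omega}$ is the hyper-Ackermann function and $p$ is multiply recursive. Hardness refers to multiply recursive reductions [14].

Let $N(\alpha)$ be the largest coefficient in the hereditary Cantor normal form of $\alpha$. Let $\Lambda_g(m)$ be the greatest length of a sequence

$$\omega^{\omega^m}>\alpha_0>\alpha_1>\cdots\qquad\text{with }N(\alpha_i)\le g^i(m).$$

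The length function theorem for ordinals [13] identifies $\Lambda_g(m)$ with the Cichoń function $g_{\omega^{\omega^m}}(m)$. Combined with the robustness results of [14], it gives the following.

**Proposition 1 ([13, 14]).** *Let $g$ be the successor or the doubling function.*

1. *A problem decidable in time elementary in $\Lambda_g(p(n))$, with $p$ primitive recursive, belongs to $\mathbf F_{\omega^\omega}$.*
2. *The following problem is $\mathbf F_{\omega^\omega}$-hard. Given $m$ and a counter machine, decide whether the machine accepts, under the promise that if it does, the sum of its counters stays below $\Lambda_g(m)$.*

## 3 Balance Automata

A *balance automaton* has a finite set $Q$ of states, an initial state $q^0$, a finite set $H$ of sorts, and a group $G=\mathbb Z_2^k$ of *weights*. Its instructions have the forms

$$q\to f(q_1,\dots,q_m),\qquad q\to\lambda(h,g).q',\qquad q\to(h,g)\cdot q',$$

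where $h\in H$ and $g\in G$. Its size is $|Q|+|H|+|G|$.

A *run* labels the nodes of a term with instructions, as for a top-down tree automaton. Each binder and each variable occurrence thereby receives a sort and a weight. The run is *balanced* if the following hold for every binder $\lambda x$:

- all occurrences of $x$ have the sort of the binder;
- the sum of their weights is the weight of the binder.

The automaton accepts a closed term if it has a balanced run on it from $q^0$.

Silent instructions $q\to q'$ can be allowed and then removed in the usual way. Products of states, sorts and groups give closure under intersection.

### 3.1 From formulas to automata

Fix a sentence $\psi$ and a closed term $M$. By (D), there is only one way to attempt a derivation of $\vdash M:\psi$ if we ignore the individuals. We call $M$ *stuck* if this attempt reaches a judgement to which no rule applies.

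If $M$ is not stuck, we form its *slot graph*. The vertices are the slots of all judgements and all proof variables. The edges are the equalities from (E), and each edge belongs to one inference. A *conflict* is a pair $(s,t)$ where $s$ is the slot receiving an eigenvariable and $t$ is a slot from which it must differ.

**Lemma 1.** *We have $M\in L(\psi)$ if and only if $M$ is not stuck and no conflict lies within one connected component of the slot graph.*

*Proof.* A derivation assigns equal individuals to connected slots, so it separates every conflict. Conversely, if all conflicts are separated, assign distinct individuals to distinct components. All conditions in (E) then hold. ∎

In particular, membership in $L(\psi)$ is decidable in polynomial time.

*Example.* Let $\psi=\forall U\forall V.(\forall X\forall Y.P(X,Y)\to P(Y,X))\to P(U,V)\to P(U,V)$. The terms that are not stuck are the Church numerals $\lambda f\lambda x.f^nx$. Two strands of equalities run from the goal to the occurrence of $x$, and they cross at each $f$. For odd $n$ they connect $V$ with $U$. Hence $L(\psi)$ is the set of even numerals.

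**Theorem 1 (Complementation).** *For every sentence $\psi$ one can construct, in exponential time, a balance automaton that accepts exactly the closed terms outside $L(\psi)$.*

*Proof.* The automaton begins by choosing one of two tasks.

The first task is to verify that $M$ is stuck, and it uses only the weight $0$. The automaton follows the controls and sorts along one branch until no rule applies. There, and on all side branches, it enters a state that accepts every term with any sorts.

The second task is to find a connected conflict. The *boundary* of a set of edges is the sum of their endpoints modulo two. Distinct vertices $s,t$ are connected exactly when some set of edges has boundary $s+t$. Indeed, a path is such a set, and every boundary meets every component in an even number of vertices.

Add isolated slots so that every judgement and every variable has exactly $k=O(|\psi|)$ slots. The sorts are the nodes of $\psi$. A state consists of a control, a vector $\alpha\in\mathbb Z_2^k$, and a phase in $\{0,1,2\}$. The task starts with the control of $\psi$, the vector $0$ and phase $2$.

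At each inference the automaton chooses some of the edges of that inference. It may also place marks, as follows.

- In phase 2, at a binder, it may put the mark $t$ on a slot of the bound variable and pass to phase 1.
- In phase 1, at an eigenvariable rule, it may put $s$ on the eigenvariable slot and pass to phase 0.
- In phase 2, at an eigenvariable rule, it may put $s$ on the eigenvariable slot and $t$ on a slot of the conclusion, and pass to phase 0.

If no mark is placed, a nonzero phase must be handed to exactly one premise. All other premises get phase 0. A complete run therefore marks exactly one conflict, and any conflict can be marked.

Add the marked slots to the boundary of the chosen edges. This sum splits into a vector $\alpha_0$ on the conclusion, vectors $\alpha_i$ on the premises, and a vector $g$ on the variable bound or used. The automaton requires $\alpha_0=\alpha$, passes $\alpha_i$ to the $i$-th premise, and uses $g$ as the weight. The rules for $\forall$ become silent instructions.

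Let $J$ be the set of all chosen edges, and let $z$ be its boundary plus $s+t$. The tests $\alpha_0=\alpha$ say that $z$ vanishes on the slots of judgements. Balance says that $z$ vanishes on the slots of variables. So a balanced run exists exactly when some conflict is connected, and Lemma 1 gives correctness.

There are polynomially many controls, and each inference has polynomially many edges. This gives the time bound. ∎

### 3.2 Emptiness and the class $\Sigma_1$

**Lemma 2.** *Emptiness of balance automata is decidable in doubly exponential time.*

*Proof.* We reduce the problem to coverability in a branching counter system. We then apply Rackoff's argument [12] along branches, as Demri et al. do [4].

Call a binder in a run *inner* if it lies in the scope of another binder of the same sort, and *outermost* otherwise. Suppose that two occurrences of an inner variable have the same weight. Redirecting both to the enclosing outermost binder of that sort preserves balance. We may therefore assume that the occurrences of each inner variable have distinct weights.

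We derive tuples $(q,U,\sigma,v)$ with $U\subseteq H$, $\sigma\in G^H$ and $v\in\mathbb N^{H\times G}$. Write $g_h$ for the element of $G^H$ with $g$ at $h$ and zero elsewhere, and $e_{h,g}$ for a unit vector. The rules are these.

1. For $q\to f(q_1,\dots,q_m)$: from the tuples $(q_i,U,\sigma_i,v_i)$ derive $(q,U,\sum\sigma_i,\sum v_i)$.
2. For $q\to(h,g)\cdot q'$ and $h\in U$: from $(q',U,\sigma,v)$ derive $(q,U,\sigma+g_h,v+e_{h,g})$.
3. For $q\to\lambda(h,g).q'$, $h\in U$, and a set $W\subseteq G$ with sum $g$: from $(q',U,\sigma,v)$ derive $(q,U,\sigma+g_h,v-\sum_{w\in W}e_{h,w})$, provided the last vector is nonnegative.
4. For $q\to\lambda(h,g).q'$ and $h\notin U$: from $(q',U\cup\{h\},\sigma,v)$ with $\sigma(h)=g$ derive $(q,U,\sigma+g_h,v)$.

An accepting run of the form assumed above yields a derivation of some $(q^0,\emptyset,0,v)$. In it, $U$ is the set of sorts in scope.

Conversely, a derivation of $(q,U,\sigma,v)$ yields a term with a balanced run from $q$ that has three properties:

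- all free occurrences have sorts in $U$;
- the weights of the free occurrences of sort $h$ sum to $\sigma(h)$;
- for $h\in U$, exactly $v(h,g)$ free occurrences have the label $(h,g)$.

This follows by induction. Rule 3 binds one occurrence for each $w\in W$, and rule 4 binds all free occurrences of sort $h$. So the automaton accepts some term exactly when some $(q^0,\emptyset,0,v)$ is derivable.

Let $n$ be the number of triples $(q,U,\sigma)$, and let $D=|H||G|$. Read one branch of a derivation from the leaf to the root, keeping the side derivations fixed. It is a computation with $n$ states and $D$ counters, in which no step decreases a counter by more than one. Put

$$\ell_0=n,\qquad \ell_i=n\ell_{i-1}^{\,i}+\ell_{i-1}.$$

We claim that such a computation with $i$ counters has a subsequence of at most $\ell_i$ steps that is a computation from the same configuration to the same state. For $i=0$, remove the loops. For $i>0$, remove the loops before the first moment, if any, at which a counter is at least $\ell_{i-1}$. This leaves at most $n\ell_{i-1}^{\,i}$ steps in that part. Shorten the remainder by induction, ignoring the large counter. It cannot become negative within $\ell_{i-1}$ steps, which proves the claim.

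A smallest derivation therefore has height at most $\ell_D\le(2n)^{(D+1)!}$. We compute all tuples derivable when counters are truncated at $\ell_D$. This is sound by monotonicity. It is complete because, at distance $j$ from the root of a smallest derivation, each truncated counter is at least the minimum of $j$ and its true value. The time needed is doubly exponential. ∎

**Proposition 2.** *For $\varphi\in\Sigma_1$ and arbitrary sentences $\psi_1,\dots,\psi_r$, the inclusion $L(\varphi)\subseteq\bigcup_iL(\psi_i)$ is decidable in 3-EXPTIME.*

*Proof.* Write $\varphi=\forall\vec X.A$, where we may take $\vec X$ nonempty. No eigenvariable rule occurs in a derivation of $A$. By substitution, we may assume that the derivation uses only the individuals $\vec X$.

There are then exponentially many instances. Take them as sorts, and take judgements without their contexts and terms as states. This gives a balance automaton for $L(\varphi)$ with the trivial group. Intersect it with the automata from Theorem 1 and apply Lemma 2. ∎

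### 3.3 The class $\Pi_1$

Proofs of a $\Pi_1$ sentence may use unboundedly many eigenvariables, but these form a tree of bounded height. We use this to obtain an analogue of Kripke's termination argument for relevant implication [9].

Consider finite unordered forests whose nodes carry a label from a fixed finite set and a weight from $G=\mathbb Z_2^k$. A *homomorphism* preserves roots, the parent relation and labels. Its *image* is the function that assigns to each node of the target the sum of the weights of its preimages. A forest $\mathcal Y$ *folds to* $\mathcal X$ if the weight function of $\mathcal X$ is the image of some homomorphism $\mathcal Y\to\mathcal X$.

We define *types* by induction on height. A *bunch* is a nonempty forest of trees of one type $\tau$. Its *kind* is $\tau$ together with the parity of the number of its trees. The immediate subtrees of a tree, grouped by type, form its *child bunches*. The type of the tree consists of the label and weight of its root and the kinds of its child bunches.

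**Lemma 3.** *Let $\mathcal X$ and $\mathcal Y$ be bunches of the same kind. If $\mathcal X$ has $s$ nodes and $\mathcal Y$ has more than $ks$ trees, then $\mathcal Y$ folds to $\mathcal X$.*

*Proof.* Let $C_\tau$ be the smallest tree of type $\tau$. It has one child $C_\sigma$ for each kind $(\sigma,\text{odd})$ in $\tau$, and two for each kind $(\sigma,\text{even})$. It has a type-preserving embedding into every tree $T$ of type $\tau$. We prove two claims by induction on $\tau$.

(a) *$T$ folds to $C_\tau$.* Each child of type $\sigma$ folds to $C_\sigma$. If their number is odd, send them all to the single copy of $C_\sigma$. If it is even, send one to the first copy and the rest to the second. Each copy receives an odd number of children, so the weights are correct.

(b) *The weight function of $T$ is a sum of an odd number of images of homomorphisms $C_\tau\to T$.* Let $f$ be the embedding, and write $[f]$ for its image. The weight function of $T$ plus $[f]$ vanishes at the root. On the children of type $\sigma$ it is, by induction, a sum of images $u$ of $C_\sigma$. Their number is even, because $T$ and $C_\tau$ have the same number of such children modulo two.

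For each of these $u$, change $f$ on the first child of type $\sigma$ so that this child contributes $u$. Call the result $f_u$. Then $[f_u]+[f]=u+u_\sigma$, where $u_\sigma$ is the contribution of that child under $f$. When we sum over all $u$, the terms $u_\sigma$ cancel. The weight function of $T$ is therefore $[f]+\sum_{\sigma,u}([f_u]+[f])$, which proves (b).

By (b), the weight function of $\mathcal X$ is a sum of $m$ images of $C_\tau$, where $m$ has the parity of the bunch. Choose $m$ least. The vectors $(u,1)$, for $u$ in this sum, are then linearly independent over $\mathbb Z_2$, so $m\le ks+1$. Add pairs of equal images until there is one image for each tree of $\mathcal Y$, and compose with the foldings from (a). ∎

A sequence of trees is *bad* if no member folds to an earlier one.

**Lemma 4.** *Let $T_0,T_1,\dots$ be a bad sequence of trees of height at most $d$, where $T_j$ has at most $c(j+1)$ nodes. Its length is at most $\Lambda_g(m)$, where $g$ is doubling and $m$ is primitive recursive in $c,d,k$ and the number of labels.*

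*Proof.* We split the sequence into simpler ones, in the manner of [6]. A *pattern* is a finite list of kinds. Its *rank* is the natural sum of the ordinals $\omega^{\mathrm{height}(\tau)}$ over its entries.

We maintain a finite forest of *boxes*. Each box has a pattern, and is either empty or holds one tuple of bunches of that pattern. Initially there is one empty box for each type $\tau$ of height at most $d$, with the single kind $(\tau,\text{odd})$. Each $T_j$ in turn enters the box of its type, as a tuple consisting of one singleton bunch. A tuple $\vec{\mathcal Y}$ entering a box is treated as follows.

*The box is empty.* Store the tuple there. Create an empty child box $(i,n)$ for each component $i$ and each $1\le n\le ks_i$, where $s_i$ is the number of nodes of $\mathcal Y_i$. To obtain its pattern, replace the $i$-th kind, of type $\tau$, by $n$ copies of the list of kinds in $\tau$. This pattern has a smaller rank.

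*The box holds a tuple $\vec{\mathcal X}$.* Choose $i$ such that $\mathcal Y_i$ does not fold to $\mathcal X_i$, and let $n$ be the number of trees of $\mathcal Y_i$. By Lemma 3 the child box $(i,n)$ exists. Replace $\mathcal Y_i$ by the child bunches of its trees, listed tree by tree, and enter that box.

Such an $i$ always exists. Indeed, if one tuple folds componentwise to another in a child box, then the same was true of these two tuples in the parent box. Going back to the initial box, we would find that $T_j$ folds to an earlier tree.

Let $\alpha_j$ be the natural sum of $\omega^{\mathrm{rank}}$ over the boxes that are empty before $T_j$ enters. Each insertion replaces one summand by finitely many smaller ones. Hence $\omega^{\omega^{d+1}}>\alpha_0>\alpha_1>\cdots$.

The components of a tuple obtained from $T_j$ are disjoint parts of $T_j$. So the number of new boxes and the lengths of their patterns are polynomial in $c,k,j$. The number of types is primitive recursive in the parameters. It follows that $N(\alpha_j)\le 2^jm$ for some $m>d$ as in the statement. ∎

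**Proposition 3.** *For $\varphi\in\Pi_1$ and arbitrary sentences $\psi_1,\dots,\psi_r$, the inclusion $L(\varphi)\subseteq\bigcup_iL(\psi_i)$ is decidable in $\mathbf F_{\omega^\omega}$.*

*Proof.* Let $\mathbb B$ be a balance automaton for the complement of the union. Suppose that $M$ is a smallest term in $L(\varphi)$ accepted by $\mathbb B$. Fix a derivation with pairwise distinct eigenvariables, and a balanced run.

Since $\varphi$ has no weak quantifiers, lists of individuals are extended only by eigenvariables. Declare a new eigenvariable to be a child of the last member of the list it extends, or of a common root if that list is empty. Every list in the derivation is then a path starting at the root.

For each subterm $M'$ of $M$, take the first judgement for $M'$ on the way from the final conclusion. We describe it by the following tree.

- The root and the eigenvariables introduced so far have a blank label and weight 0.
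- Each hypothesis $x$ is a leaf attached at the end of its list. Its label consists of its sorts in the derivation and in the run. Its weight is the sum of the weights of its occurrences *in $M'$*.
- The one or two instances outside the context are leaves of weight 0, attached in the same way. Each is labelled by the control, its position in the control, and the state of $\mathbb B$ at $M'$.

Suppose that $M''$ is a proper subterm of $M'$ and that its tree folds to the tree of $M'$. The folding gives a substitution of individuals and a renaming of proof variables. After this renaming, $M''$ satisfies the judgement for $M'$. It also has a run from the same state, in which each free variable has the same sort and the same total weight as in $M'$. Replacing $M'$ by the renamed $M''$ thus preserves typing and balance. This contradicts minimality.

So the trees along each branch of $M$ form a bad sequence. Their height is at most $|\varphi|+1$, and each step adds $O(|\varphi|)$ nodes. Lemma 4 bounds the depth of $M$. We test all closed terms up to that depth by Lemma 1, and Proposition 1 gives the complexity. ∎

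## 4 The Inclusion Problem

We now show that both upper bounds are attained, using only $\forall$ and $\to$.

### 4.1 From relevance to inclusion

In this section every formula has the shape $\forall\vec X(A_1\to\cdots\to A_n\to P(\vec Y))$, and so do its *premises* $A_i$, hereditarily. In a *marked sentence* some negative premises are marked, but no premise of the sentence itself is. A bound variable of $M\in L(\varphi)$ is marked if its sort is. We call $M$ *relevant* if every marked variable occurs at least once.

**Lemma 5.** *From a marked sentence $\varphi\in\Sigma_1$ one can construct, in polynomial time, a sentence $\varphi^\sharp\in\Sigma_1$ such that $L(\varphi^\sharp)$ is the set of terms in $L(\varphi)$ that are not relevant.*

*Proof.* Give each predicate four new arguments. We write new individual variables in lower case. For a positive $A=B_1\to\cdots\to B_n\to P(\vec Y)$ put

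$$A^+[l,r]=B_1^-[u_0,u_1]\to\cdots\to B_n^-[u_{n-1},u_n]\to P(\vec Y,u_n,r,c,c).$$

Here $u_0$ is $l$ and $c$ is new. The variable $u_i$ is new if $B_i$ is marked, and is $u_{i-1}$ otherwise. For a negative $B=\forall\vec X(A_1\to\cdots\to A_m\to P(\vec Y))$ put

$$B^-[u,u']=\forall\vec X\,\forall\vec z\,\bigl(A_1^+[v_0,v_1]\to\cdots\to A_m^+[v_{m-1},v_m]\to P(\vec Y,v_0,v_m,u,u')\bigr).$$

Here $\vec z$ lists $v_0,\dots,v_m$ and the new variables chosen for $A_1,\dots,A_m$. For $\varphi=\forall\vec X.A$, let $\varphi^\sharp=\forall\vec X\forall l\forall r.A^+[l,r]$, taking the outermost $c$ to be $l$.

A derivation of $M:\varphi^\sharp$ consists of a derivation of $M:\varphi$ and of values for the new variables. There is a separate copy of $\vec z$ for each variable occurrence in $M$. In ordinary notation, consider a subterm $\lambda\vec x.yN_1\dots N_m$ of type $A^+[l',r']$, where $y:B^-[u,u']$. It imposes the equations

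$$u_n=v_0,\qquad v_m=r',\qquad u=c=u'.$$

The variable $c$ occurs in no other equation, except at the root, where the last equation is trivial. So that equation amounts to $u=u'$.

Call the pair $(u_{i-1},u_i)$ of a marked variable its *link*. The links and the equations of the first two forms within the subterm make up a simple path from $l'$ to $r'$. This follows by induction: the path traverses the links of $\vec x$ and then the paths of $N_1,\dots,N_m$.

An equation of the third form joins the ends of a link exactly when its variable occurs. Hence the equations force $l=r$ exactly when $M$ is relevant. In that case freshness is violated. Otherwise the equations have a solution with values in $\{l,r\}$. ∎

**Proposition 4.** *Inclusion and equality of the proof languages of two $\Sigma_1$ sentences are 3-EXPTIME-hard.*

*Proof.* Schmitz [15] proved that implicational relevance logic is 2-EXPTIME-hard. Equivalently, it is 2-EXPTIME-hard to decide whether a simple type has a closed inhabitant in which every bound variable occurs, that is, a closed $\lambda I$-inhabitant.

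Take a problem in 3-EXPTIME and pad its input $w$ exponentially. We obtain in exponential time a simple type $\tau$ that has a closed $\lambda I$-inhabitant exactly when $w$ is a positive instance. Number the distinct subformulas of $\tau$ by bit strings of polynomial length, giving $\tau$ the number $\vec 0$.

Let $I(\vec Z,\vec X,\vec Y)$ say that formula $\vec Z$ is the implication from formula $\vec X$ to formula $\vec Y$. The table of $I$ is computable from $w$ in exponential time. The standard simulation of such computations in Datalog [3] gives, in polynomial time, a list $\Delta$ of universally quantified Horn clauses over $0,1$ that defines $I$. Add a new predicate $T$ and the formulas

$$\begin{aligned}
\mathit{abs}&=\forall\vec X\vec Y\vec Z\,\bigl(I(\vec Z,\vec X,\vec Y)\to(\underline{T(\vec X)}\to T(\vec Y))\to T(\vec Z)\bigr),\\
\mathit{ap}&=\forall\vec X\vec Y\vec Z\,\bigl(I(\vec Z,\vec X,\vec Y)\to T(\vec Z)\to T(\vec X)\to T(\vec Y)\bigr),
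\end{aligned}$$

with the underlined premise marked. Treat $0$ and $1$ as variables, and let $\varphi$ be the universal closure of $\Delta\to\mathit{abs}\to\mathit{ap}\to T(\vec 0)$.

As in Proposition 2, derivations need no individuals besides $0$ and $1$. The relevant terms of $L(\varphi)$ therefore encode the closed $\lambda I$-terms of type $\tau$ whose subterms are typed by subformulas of $\tau$. The last restriction loses nothing, since the normal form of a $\lambda I$-term is a $\lambda I$-term.

By Lemma 5, $w$ is a negative instance exactly when $L(\varphi)\subseteq L(\varphi^\sharp)$. The opposite inclusion always holds. As 3-EXPTIME is closed under complement, both claims follow. ∎

### 4.2 From tree programs to formulas

Let $\mathcal T_0$ have a single element, and let $\mathcal T_{j+1}$ be the set of finite multisets over $\mathcal T_j$. We view these objects as unordered trees and identify $\mathcal T_1$ with $\mathbb N$.

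Order $\mathcal T_{j+1}$ first by cardinality and then lexicographically by nondecreasing enumerations. This is a well-order, and we write $0$ for its least element. For multisets of equal cardinality, $A<B$ means that the least element whose multiplicities differ is more frequent in $A$. Hence multiset sum is monotone in both arguments, and increasing an element increases the multiset.

If there is a surjective homomorphism from a tree $T'$ to a tree $T$, then $T'\ge T$. Indeed, either the root of $T'$ has more children, or the children correspond bijectively and induction applies.

A *tree program* is a nondeterministic flowchart. Each of its variables ranges over some $\mathcal T_j$ and is initially $0$. The instructions are:

- $a:=b$ and **assert** $a=b$, where $b$ is a variable or a constant;
- **add** $a$ **to** $A$;
- **take** $a$ **from** $A$, which removes an arbitrary element of $A$ and stores it in $a$.

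An *error* replaces the value of a variable by a greater one between two instructions. A computation is *successful* if it reaches the exit.

**Lemma 6.** *From a tree program one can construct, in elementary time, a marked sentence $\varphi\in\Pi_1$ with two properties.*

1. *If the program has a successful computation without errors, then $L(\varphi)$ contains a relevant term.*
2. *If $L(\varphi)$ contains a relevant term, then the program has a successful computation, possibly with errors.*

*Proof.* A *code* of a tree is an opening bracket, followed by codes of its children in any order, followed by a closing bracket. Give each variable an input tape and an output tape.

Each instruction can be performed by a finite automaton in one *pass*, which reads codes of all old values and writes codes of all new ones. Assignments copy, and equality tests read two codes in lockstep. The instructions **add** and **take** insert or extract a first child. We let each pass begin by opening the roots on all input tapes, and then on all output tapes.

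Join these automata according to the flowchart. Add an initial pass that only writes the initial values and a final pass that only reads. We obtain a finite automaton in which each transition handles one bracket on one tape. We let its states record the bracket depth on every tape. So far nothing relates a tree that is read to the tree written in the previous pass. The formula will provide this relation.

Take a nullary predicate $S_p$ for each state $p$, and unary predicates $E_\iota,O_\iota$ for each transition $\iota$. Write ${}^\bullet\iota$ and $\iota^\bullet$ for the source and target of $\iota$. Define *cursors* and *labels* by

$$\mathit{cur}_\kappa^i=E_\kappa(Y_i)\to S_{{}^\bullet\kappa},\qquad \mathit{lab}_\mu^i=O_\mu(Y_{i+1})\to E_\mu(Y_i).$$

In both, the transition starts at depth $i$ on its tape, and $\mu$ reads an opening bracket. All labels are marked, and so are the cursors with $i\ge1$.

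By downward induction on $i$, let $R_i$ list the following formulas. In each of them $\kappa$ ranges over the transitions on the tape of $\iota$ that start at the indicated depth.

- If $\iota$ writes an opening bracket from depth $i$, and $\mu$ reads one from depth $i$ for the same variable:
$$\bigl(\forall Y_{i+1}(R_{i+1}\to\mathit{lab}^i_\mu\to\mathit{cur}^{i+1}_\kappa\to S_{\iota^\bullet})\bigr)\to E_\iota(Y_i).$$
- If $\iota$ reads an opening bracket and ends at depth $i$:
$$(\mathit{cur}^i_\kappa\to S_{\iota^\bullet})\to O_\iota(Y_i).$$
- If $\iota$ reads or writes a closing bracket from depth $i$:
$$(\mathit{cur}^{i-1}_\kappa\to S_{\iota^\bullet})\to E_\iota(Y_i).$$

The sentence $\varphi$ has the prefix $\forall Y_0$ and the target $S_{p_0}$, where $p_0$ is the initial state. Its premises are $R_0$, all cursors $\mathit{cur}^0_\kappa$, and the atoms $S_p$ for accepting states $p$. All its quantifiers are strong.

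Every hypothesis has at most one premise, so a proof follows an accepting path of the automaton. Each transition uses a cursor, which selects an eigenvariable, and then does one of three things:

- writing an opening bracket creates a child of that eigenvariable, together with its label;
- reading an opening bracket uses a label to enter an existing child;
- a closing bracket moves to the parent.

In each case it binds a new cursor for its tape at the node reached.

For (1), match each tree read with the tree written in the previous pass by an isomorphism. When a node is created, choose as $\mu$ the transition that will open its counterpart. Choose as $\kappa$ the next transition on the tape, or any admissible one if there is none. Then every marked variable is used exactly once.

For (2), we use a counting observation. Suppose that the bindings and uses of some family of marked variables alternate, beginning with a binding and ending with a use. In a relevant term the $j$-th use must then refer to the $j$-th binding, as one sees by starting from the last binding.

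This applies to the marked cursors of each tape. So at positive depth each transition starts at the node where the previous transition on that tape ended. It also applies to the labels $\mathit{lab}^0_\mu$ of each variable. So the $j$-th reading of a variable starts at the root of the $j$-th tree written for it.

That reading therefore defines a homomorphism from the tree read to the tree written. The labels of the written tree cannot be used at any other time, and all of them are used. Hence the homomorphism is surjective, and the value read is at least the value written. The passes thus form a successful computation, possibly with errors. ∎

### 4.3 Computing with errors

The *norm* $\|T\|$ is the largest number of children of a node of $T$. Let $\mathrm{full}_j(x)$ be the greatest element of $\mathcal T_j$ of norm at most $x$. For $j>0$ it consists of $x$ copies of $\mathrm{full}_{j-1}(x)$.

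**Lemma 7.** *For every $j$ there are procedures on $\mathcal T_j$ with the following properties. Arguments are passed by value, and the table refers to their values at the call.*

| Procedure | Every result, even with errors | Possible without errors |
|---|---|---|
| $\mathrm{Inc}(a)$ | is greater than $a$ | any value greater than $a$ |
| $\mathrm{Max}(a,b)$ | is at least $\max(a,b)$ | $\max(a,b)$ |
| $\mathrm{Full}(x)$ | is at least $\mathrm{full}_j(x)$ | $\mathrm{full}_j(x)$ |
| $\mathrm{Norm}(a)$ | is a pair $(a',n)$ with $a\le\tilde a\le a'$ and $\Vert\tilde a\Vert\le n$ for some $\tilde a$ | $(a,\Vert a\Vert)$ |
| $\mathrm{Dec}(a,x)$ | is at least every $s<a$ with $\Vert s\Vert\le x$ | the greatest such $s$, if $a\ne0$ and $\Vert a\Vert\le x$ |

*Proof.* Given Inc, let $\mathrm{Up}(a)$ return either $a$ or $\mathrm{Inc}(a)$. Then $\mathrm{Max}(a,b)$ computes $\mathrm{Up}(a)$ and $\mathrm{Up}(b)$, asserts that they are equal, and returns this value. At level 0, Inc and Dec block, and the other procedures are trivial.

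At level $j+1$, to *enumerate* $A$ means to take elements from it repeatedly and then assert $A=0$. By monotonicity of sum, the multiset $\tilde A$ of elements taken satisfies $\tilde A\ge A$, whatever errors occur. Likewise, a result built by adding elements is at least the multiset of the elements added. The calls below are at level $j$, apart from maxima of numbers.

*Full.* Enumerate a copy of $x$, and output $\mathrm{Full}(x)$ for each unit.

*Norm.* Enumerate $A$, apply Norm to each element, and output the first components. As the second component, return the Max of the number of elements and all the second components.

*Inc.* There are two options.

The first enumerates $A$, outputs an arbitrary tree for each element, and then outputs at least one more. It increases the cardinality, and it can produce any multiset of greater cardinality.

The second enumerates $A$ and outputs $b=\mathrm{Inc}(a)$ for the first element $a$. For each other element, it outputs either that element or $\mathrm{Up}(b)$. The least element removed from $\tilde A$ is at most $a$, and all replacements exceed $a$. So the result exceeds $\tilde A$. To obtain a given greater multiset of the same cardinality, choose $a$ at the first position where the sorted enumerations differ.

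*Dec.* Again there are two options.

The first enumerates a nonempty $A$, asserts that each element is $0$, and outputs $\mathrm{Full}(x)$ for all elements but one. Here $\tilde A$ is the least multiset of its cardinality, so the result has the required property.

The second enumerates $A$ and splits it as $\tilde A=R+B$, with $m=|B|\ge1$. It outputs the elements of $R$ and keeps running maxima $r$ of $R$ and $a$ of $B$. It then outputs $b=\mathrm{Max}(r,\mathrm{Dec}(a,x))$ once, and $\mathrm{Max}(b,\mathrm{Full}(x))$ a further $m-1$ times. The result is at least

$$A'=R+\{b\}+(m-1)\{\max(b,\mathrm{full}_j(x))\}.$$

Let $S<A$ have norm at most $x$. We show that $S\le A'$. This is clear if $|S|<|\tilde A|$, so assume that the cardinalities are equal. With $c=\max(a,b)$ we have $S<R+m\{c\}$. The sorted enumerations of these two multisets first differ at a position at most $|R|+1$. If that position is at most $|R|$, then $S<A'$. Otherwise the entry of $S$ there is less than $c$, and hence at most $b$. Its later entries are at most $\mathrm{full}_j(x)$, so again $S\le A'$.

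Finally, let $A\neq0$ have norm at most $x$. If all its elements are $0$, use the first option. Otherwise use the second, with $B$ consisting of all copies of the greatest element. Without errors we can obtain a result less than $A$ and of norm at most $x$. By the property just proved, it is the greatest such multiset. ∎

**Proposition 5.** *The problem $L(\varphi)\subseteq L(\psi)$, for $\varphi\in\Pi_1$ and $\psi\in\Sigma_1$, is $\mathbf F_{\omega^\omega}$-hard.*

*Proof.* We use the scheme of [21, 2, 16]: compute a large budget, simulate a machine within it, and undo the first computation to detect errors.

Take a counter machine and a number $m$ as in Proposition 1(2), with $g$ the successor. For $T\in\mathcal T_{m+1}$ and $x\ge1$, let $V(T,x)=2^\ell x$, where $\ell$ is the greatest length of a sequence

$$T>S_1>\cdots>S_\ell\qquad\text{with }\|S_i\|\le2^ix.$$

This length is finite by König's lemma. The function $V$ is monotone in both arguments, and $V(0,x)=x$. Put

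$$x_0=(2m+2)^{m+1},\qquad T_0=\mathrm{full}_{m+1}(x_0),\qquad K=V(T_0,x_0).$$

*The budget $K$ is large enough.* Define strictly increasing maps $e_j:\omega^{\omega^j}\to\mathcal T_{j+1}$, starting with the identity $e_0$. For $j>0$, let $\beta=\omega^{\omega^{j-1}}$ and $e_j(0)=0$. Write a nonzero $\alpha$ as $\beta^{n-1}b_1+\cdots+b_n$, with digits $b_i<\beta$ and $b_1\neq0$, and put

$$e_j(\alpha)=\{e_{j-1}(b_1),\ e_{j-1}(b_1+b_2),\ \dots,\ e_{j-1}(b_1+\cdots+b_n)\}.$$

The partial sums are below $\beta$, are nondecreasing, and compare lexicographically as the digits do.

If $N(\alpha)\le N$, there are at most $N+1$ digits at every level of this recursion. Taking partial sums multiplies the bound on the outer coefficients by at most $N+1$, and it does not increase the coefficients inside exponents. Hence $\|e_m(\alpha)\|\le(N+1)^{m+1}$.

Now apply $e_m$ to a sequence witnessing $\Lambda_g(m)$. Since $(m+i+1)^{m+1}\le2^ix_0$, we get $\ell\ge\Lambda_g(m)-1$ for the pair $(T_0,x_0)$. Thus $K\ge\Lambda_g(m)$.

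*Two steps.* Consider the following operations. Doubling and halving are done by enumeration.

- *Down:* $x:=2x$; $T:=\mathrm{Dec}(T,x)$.
- *Back:* $(T,n):=\mathrm{Norm}(T)$; $T:=\mathrm{Inc}(T)$; $x:=\lceil\mathrm{Max}(x,n)/2\rceil$.

Neither decreases $V(T,x)$, even with errors. To see this, let $S_1,\dots,S_\ell$ be a longest sequence for $(T,x)$, and let $(T',x')$ be the result of the step.

After *Down* we have $x'\ge2x$, which suffices if $\ell=0$. If $\ell>0$, then $T'\ge S_1$, so $S_2,\dots,S_\ell$ is a sequence for $(T',x')$. After *Back* there is $\tilde T$ with $T'>\tilde T\ge T$ and $2x'\ge\max(x,\|\tilde T\|)$. So $\tilde T,S_1,\dots,S_\ell$ is a sequence for $(T',x')$.

Without errors, and with the greatest predecessor chosen each time, *Down* steps lead from $(T_0,x_0)$ to some $(0,x)$. We have $x\ge K$ because $V$ does not decrease. We have $x\le K$ because the trees visited form a sequence as in the definition of $V$. So these steps reach $(0,K)$, and *Back* steps can retrace them.

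*The program.* It has three stages.

1. Start from $(T_0,x_0)$, perform some *Down* steps, and assert $T=0$.
2. Simulate the counter machine. An increment takes a unit from $x$, a decrement returns one, and a zero test is an assertion. On acceptance, return the contents of all counters to $x$.
3. Perform some *Back* steps, and assert $T=T_0$ and $x=x_0$.

If the machine accepts, the program has a successful computation without errors.

Conversely, consider any successful computation. After stage 1 we have $x\ge K$. The final assertions and the monotonicity of $V$ give $x\le K$ after stage 2. An error in $x$ or in a counter during the simulation would strictly increase their sum. So no such error occurs, and the machine accepts.

Let $\varphi$ be the sentence that Lemma 6 assigns to this program. Let $\varphi_0$ result from $\varphi$ by erasing all quantifiers and all arguments of predicates. Then $\varphi_0\in\Sigma_1$ and $L(\varphi)\subseteq L(\varphi_0)$, with the same marked variables. By Lemma 5, the machine accepts exactly when $L(\varphi)\not\subseteq L(\varphi_0^\sharp)$. The construction is elementary, and $\mathbf F_{\omega^\omega}$ is closed under complement. ∎

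**Theorem 2 (Main theorem).** *In intuitionistic first-order logic without function symbols and equality, consider the problem whether $L(\varphi)\subseteq L(\psi)$, where $\psi$ is an arbitrary sentence. The problem is*

1. *3-EXPTIME-complete for $\varphi\in\Sigma_1$;*
2. *$\mathbf F_{\omega^\omega}$-complete for $\varphi\in\Pi_1$;*
3. *undecidable for $\varphi\in\Delta_2$.*

*The upper bounds also hold with a finite union of proof languages on the right. The lower bounds hold for $\psi\in\Sigma_1$ and formulas built with $\forall$ and $\to$ only. The problem whether $L(\varphi)=L(\psi)$ is decidable for $\varphi,\psi\in\Sigma_1\cup\Pi_1$, and is 3-EXPTIME-complete for $\varphi,\psi\in\Sigma_1$.*

*Proof.* Item 1 follows from Propositions 2 and 4, and item 2 from Propositions 3 and 5. For item 3, take a nullary atom as $\psi$. The inclusion then says that $\varphi$ is unprovable, which is undecidable for $\Delta_2$ sentences built with $\forall$ and $\to$ [18]. Equality amounts to two inclusions, and its lower bound is part of Proposition 4. ∎

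## 5 Conclusions

We have shown that inclusion of proof languages is decidable at exactly those levels of the Mints hierarchy at which provability of the left-hand sentence is decidable. In terms of synthesis, one can effectively find a long normal program that meets a $\Sigma_1$ or $\Pi_1$ specification and violates any finite list of other first-order specifications, or establish that there is none. The eigenvariables of the violated specifications need no bound, since complementation replaces them by parities.

Our results compare long normal programs as syntactic objects, and they do not cover function symbols or equality. The hyper-Ackermannian lower bound uses a $\Sigma_1$ sentence on the right. We have not determined the exact complexity when both sentences are in $\Pi_1$.
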